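# Learning Random Sublanguages: When Is More Data Better?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Jain and Kinber, a learner sees only a part of the target language and must converge to a grammar lying between that part and the target. We study the case in which the part is random, each element being available independently with probability $p$, and ask whether raising $p$ always makes learning easier. For unrestricted learners it does, and we characterize learnability by a tell-tale condition. For algorithmic learners it does not. There is a class that is learnable at rate $p$ exactly when $p$ is a right-r.e. real, and no machine learns this class at two different rates. Our main theorem determines, for all real $p$ and $q$, whether learnability at rate $p$ implies learnability at rate $q$.

## 1 Introduction

In Gold's model [Gol67], every element of the target language eventually reaches the learner. Jain and Kinber [JK08] dropped this assumption. Their learner receives a text for a subset $S$ of the target $L$ and has to converge to a grammar for a language between $S$ and $L$. The criterion **AllSubEx** demands this for every $S\subseteq L$, and **InfSubEx** for every infinite $S\subseteq L$. In both cases the missing data are chosen by an adversary.

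Data may also be lost by accident. Suppose that each element of $L$ survives independently with probability $p$, and that the other elements never become available. We call $p$ the *rate*, and write $\mathbf{RandSubEx}_p$ for the criterion that demands success with probability 1, on every text for the surviving set. Rate 1 gives Gold's criterion **TxtEx**. Our question is the following.

> If a class can be learned at rate $p$, can it be learned at every higher rate?

One expects so, since a learner could discard the surplus. But the learner must know how much to discard, and it may be unable to tell a large sample of a sparse language from a small sample of a dense one. We obtain the following results.

(1) There is a class that machines can learn at precisely the right-r.e. rates, that is, at the reals recursively approximable from above. These include all rational rates, yet no machine works at two different rates. At the remaining rates, no machine can even guarantee a fixed success probability greater than $1/2$ (Theorem 12).

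(2) This phenomenon is computational. An unrestricted learner exists iff the sample almost surely contains a suitable tell-tale, and then a single learner works at all higher rates. An effective version holds for indexed families at recursive rates (Theorem 14). Classes thus have critical rates, as in percolation. For one simple family of regular languages the critical rate is $1/2$ (Theorem 15).

(3) We determine all inclusions $\mathbf{RandSubEx}_p\subseteq\mathbf{RandSubEx}_q$ (Theorem 18). If $p$ is right-r.e., the inclusion holds iff $p\le q$, the rate $q$ is right-r.e., and $p$ is Turing reducible to $q$. For other $p$, it holds iff $p\le q$ and upper bounds on $p/q$ can be verified from upper bounds on $q$, in the sense of Definition 16. The recursive rates form a strict hierarchy, but each criterion is comparable with only countably many others.

To our knowledge, these criteria have not been studied before. The closest work is [JK08], which mentions dense sublanguages as a possible further topic. Texts with finitely many omissions were studied in [OSW86,FJ96]. Recently, Kleinberg and Wei [KW25] considered generation and identification from an arbitrary infinite part of the target, and Mehrotra et al. [MVYZ25] considered generation with infinitely many omissions. In these works the omissions are adversarial. Angluin [Ang88] used random examples, but from a distribution supported on the whole target. For agnostic identification, Høgsgaard and Pabbaraju [HP26] use the condition that the support of a distribution contain a tell-tale, which is related to our condition in (2).

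Several ingredients of our proofs are classical. We use locking sequences [BB75], tell-tales [Ang80], and a construction in the manner of Post's simple set [Pos44]. We simulate coin tosses by computing their probabilities, as in [WFK84,Pit89]. The use of a coin's bias as an oracle goes back to [LMSS56]. The two auxiliary classes in Section 5 adapt standard examples from learning with oracles [OSW86,JS93].

## 2 Notation and Preliminaries

Recursion theoretic notation follows [Rog67]. $N$ and $Q$ are the sets of natural and rational numbers, and $W_0,W_1,\ldots$ is an acceptable numbering of the r.e. sets, which are called *languages*. Finite objects are identified with their codes. We write $X\subseteq^*Y$ if $X-Y$ is finite, and $X=^*Y$ if also $Y\subseteq^*X$. We put $X_{\ge n}=\{x\in X\mid x\ge n\}$ and $X_{<n}=X-X_{\ge n}$.

A real $x$ is *right-r.e.* if $\{r\in Q\mid r>x\}$ is r.e. When $x$ is used as an oracle, it is identified with this set. Let $\theta_i$ be the infimum of 1 and of the rationals in $W_i\cap[0,1]$. The $\theta_i$ are exactly the right-r.e. reals in $[0,1]$, and the relation $\theta_i<r$ is r.e.

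A *text* for a set $S\subseteq N$ is an infinite sequence over $N\cup\{\#\}$ in which precisely the numbers from $S$ occur. For a finite sequence $\sigma$, $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. A *learner* is any map from finite sequences to $N\cup\{?\}$, and a *machine* is a recursive learner. An *indexed family* is a class given by a uniformly recursive sequence $(L_k)_{k\in N}$.

For a learner $\mathbf M$, which will be clear from context, let

$$\mathrm{Stab}(\sigma)=\{X\subseteq N\mid \mathbf M(\sigma\tau)=\mathbf M(\sigma)\text{ whenever }\mathrm{content}(\tau)\subseteq X\cup\mathrm{content}(\sigma)\}.$$

Membership in $\mathrm{Stab}(\sigma)$ is unaffected by adding or removing elements of $\mathrm{content}(\sigma)$. The locking sequence lemma requires no effectiveness of $\mathbf M$ or $S$.

**Lemma 1** [BB75] *If $\mathbf M$ converges on every text for $S$, then there is a $\sigma$ with $\mathrm{content}(\sigma)\subseteq S$ and $S\in\mathrm{Stab}(\sigma)$.*

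A *rate* is a real in $(0,1]$. For a rate $u$, a *$u$-sample* of $X$ is the random set that contains each element of $X$ independently with probability $u$. A $t$-sample of a $u$-sample is a $tu$-sample.

**Lemma 2** *For each $k\ge1$, let $\mathcal V_k$ consist of at most $k+1$ sets, each of size at most $k^3$. Almost every $u$-sample $S$ of $X$ satisfies, for all but finitely many $k$ and all $V\in\mathcal V_k$,*

$$\bigl|\,|S\cap V|-u|X\cap V|\,\bigr|\le k^2.$$

PROOF. By Hoeffding's inequality, a given $V\in\mathcal V_k$ violates the bound with probability at most $2e^{-2k}$. Apply the Borel–Cantelli lemma. ∎

A text can refute a property of its content by exhibiting finitely many elements. We give such properties a name.

**Definition 3** A *test* $C$ consists of all subsets of $N$ that include no member of a given family of finite *forbidden* sets. It is *effective* if this family is r.e. We let $C_j$ be the test whose forbidden sets are coded in $W_j$. By $P(C,X,u)$ we denote the probability that a $u$-sample of $X$ belongs to $C$.

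Each $\mathrm{Stab}(\sigma)$ is a test. If $\mathbf M$ is a machine, it is effective uniformly in $\sigma$.

**Lemma 4** *Let $u$ be a rate and let $a\in(0,1]$ be rational.*

*(a) $P(C,X,u)$ is nonincreasing in $X$ and in $u$.*

*(b) $P(C_j,X,u)<a$ iff $P(C_j,E,v)<a$ for some finite $E\subseteq X$ and some rational rate $v<u$. The latter inequality is r.e. in $j,E,v,a$.*

*(c) From $j$, $a$ and an r.e. index of $X$, one can compute an $i$ such that, for all rates $u$, $P(C_j,X,u)\ge a$ iff $u\le\theta_i$.*

*(d) If $P(C,X,u)>0$, then $\lim_nP(C,X_{\ge n},u)=1$.*

*(e) If $P(C,X,u)>0$, $u<1$ and $Y\subseteq^*X$, then $P(C,Y,u)>0$.*

PROOF. Part (a) holds because tests are closed under subsets.

For (b), consider the probability that a $u$-sample of $X_{<s}$ includes no forbidden set enumerated within $s$ steps. This is a polynomial in $u$, computable from $j$, $s$ and $X_{<s}$, and it decreases to $P(C_j,X,u)$ as $s$ grows. Now use continuity of polynomials and (a).

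For (c), enumerate the rational rates $v$ such that $P(C_j,E,v)<a$ for some finite $E\subseteq X$.

For (d), the events $S_{\ge n}\in C$ increase with $n$. Their union is a tail event of positive probability, and so has probability 1.

For (e), a sample of $Y$ avoids $Y-X$ with positive probability, independently of its part in $X$. ∎

Most of our learners will be described by certificates. A *certificate* is a triple $(D,C,e)$ consisting of a finite set, a test and a grammar. A set $S$ *satisfies* it if $D\subseteq S$ and $S\in C$. We usually write it as "if $D\subseteq S$ and $S\in C$, conjecture $W_e$".

**Lemma 5** *Let $\Gamma$ be a countable set of certificates. There is a learner which, on every text for a set $S$ satisfying some member of $\Gamma$, converges to the grammar of a member satisfied by $S$. If $\Gamma$ is given by a $\Sigma^0_2$ set of indices of certificates with effective tests, the learner can be a machine.*

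PROOF. List $\Gamma$, and output the grammar of the first certificate satisfied by the data so far, if there is one. Each certificate not satisfied by $S$ is eventually never chosen, so the learner settles on the first one that $S$ satisfies.

In the effective case, list all pairs of an index and a potential witness for its membership in the $\Sigma^0_2$ set. On input $\sigma$, inspect the first $|\sigma|$ pairs. Choose the first for which $D\subseteq\mathrm{content}(\sigma)$ and neither the witness nor the test is refuted within $|\sigma|$ steps. The same argument applies. ∎

## 3 Learning Random Sublanguages: Definitions and Separations

**Definition 6** (a) $\mathbf M$ *succeeds on $S\subseteq L$* if, on every text for $S$, it converges to some $e$ with $S\subseteq W_e\subseteq L$.

(b) $\mathbf M$ *learns $L$ at rate $p$* if it succeeds on almost every $p$-sample of $L$. It learns a class at rate $p$ if it learns every member at rate $p$.

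(c) $\mathbf{RandSubEx}_p$ is the collection of classes that some machine learns at rate $p$.

The event in (a) is coanalytic, and hence measurable. We have $\mathbf{RandSubEx}_1=\mathbf{TxtEx}$. An **AllSubEx**-learner works at every rate, as does an **InfSubEx**-learner for a class of infinite languages.

Call $\sigma$ *$u$-stable for $L$* if $\mathrm{content}(\sigma)\subseteq L$ and $P(\mathrm{Stab}(\sigma),L,u)>0$. Stable sequences take the place of locking sequences.

**Lemma 7** *Suppose $\mathbf M$ learns $L$ at rate $u$, and let $S$ be a $u$-sample of $L$.*

*(a) Almost surely, $S$ includes the content of a $u$-stable sequence for $L$.*

*(b) If $\sigma$ is $u$-stable for $L$, then $W_{\mathbf M(\sigma)}\subseteq L$ and $W_{\mathbf M(\sigma)}=^*L$.*

*(c) Suppose $u<1$, $\mathrm{content}(\sigma)\subseteq L$ and $x\ge n$. If the event "$x\in S$ and $S_{\ge n}\in\mathrm{Stab}(\sigma)$" has positive probability, then $x\in W_{\mathbf M(\sigma)}$.*

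PROOF. (a) Almost surely, $S$ lies in none of the countably many $\mathrm{Stab}(\sigma)$ that have probability 0. Apply Lemma 1.

(b) The events $\mathrm{content}(\sigma)\subseteq S$ and $S\in\mathrm{Stab}(\sigma)$ are independent and have positive probability. When both hold, $\mathbf M$ converges to $\mathbf M(\sigma)$ on a text for $S$. Thus $S\subseteq W_{\mathbf M(\sigma)}\subseteq L$ with positive probability. This also forces $L-W_{\mathbf M(\sigma)}$ to be finite.

(c) Since $0<u<1$, fixing finitely many coordinates of $S$ preserves almost sure events. So $\mathbf M$ almost surely succeeds on $\mathrm{content}(\sigma)\cup S_{\ge n}$. On the given event, this set contains $x$ and lies in $\mathrm{Stab}(\sigma)$. ∎

By (b), two languages that are learned at rate $u$ and share a $u$-stable sequence must be finite variants of each other.

From now on, $B_1,B_2,\ldots$ is the partition of $N$ into consecutive intervals with $|B_k|=k^3$. We call these intervals *blocks*. We first show that every decrease of the rate makes some class unlearnable.

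**Theorem 8** *If $q<p$, then $\mathbf{RandSubEx}_p-\mathbf{RandSubEx}_q\ne\emptyset$.*

PROOF. Choose a rational $r\in(q,p)$, and let $C=\{X\mid(\forall k)[\,|X\cap B_k|<rk^3\,]\}$. Let $\mathcal L$ consist of $N$ and the finite members of $C$. Consider the machine that outputs a canonical grammar for its data while they lie in $C$, and a fixed grammar for $N$ afterwards. By Lemma 2, it learns $\mathcal L$ at rate $p$.

Suppose $\mathbf M$ learns $\mathcal L$ at rate $q$. Lemmas 2 and 4(e) give $P(C,N,q)>0$. By Lemma 7(a), some $q$-stable sequence for $N$ has its content $F$ in $C$. It is also $q$-stable for $F\in\mathcal L$, contradicting Lemma 7(b). ∎

We now build classes for which an increase of the rate is harmful. Each language will carry a candidate grammar, which can be trusted when the language is sparse.

Recursively assign to each block a *zone* and a *colour*, both natural numbers, so that every pair is assigned infinitely often. Call $Y$ *$\lambda$-light* if $|Y\cap B_k|\le\lambda k^3$ for all $k$. For $e\in N$ and a rational $r>0$, write $[e,r]Y=\{\langle e,r,y\rangle\mid y\in Y\}$.

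For a real $\alpha>0$, let $\mathcal Z_\alpha$ consist of all $L=[e,r]Y$ satisfying one of the following conditions.

(Z1) $Y$ is $\alpha r$-light, $Y$ meets infinitely many blocks of each of the colours 0 and 1, and $W_e=L$.

(Z2) $\limsup_k|Y\cap B_k|/k^3>\alpha r$, and there is a $c$ such that $W_c=L$ and all but finitely many elements of $Y$ lie in blocks of colour $c$.

**Lemma 9** *If $\alpha p$ is right-r.e., then $\mathcal Z_\alpha\in\mathbf{RandSubEx}_p$.*

PROOF. Use the following certificates, for all $e,r,y,m,c$.

- If $\langle e,r,y\rangle\in S$ and $|S\cap[e,r]B_k|\le\alpha prk^3+k^2$ for all $k\ge m$, conjecture $W_e$.
- If $\langle e,r,y\rangle\in S$ and $S\cap[e,r]B_k=\emptyset$ for all $k\ge m$ such that $B_k$ does not have colour $c$, conjecture $W_c$.

The first test is effective because $\alpha p$ is right-r.e. By Lemma 2, a $p$-sample of a language of type (Z1) almost surely satisfies a certificate of the first kind. Almost surely it meets infinitely many blocks of two colours, and so satisfies none of the second kind.

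A $p$-sample of a language of type (Z2) almost surely satisfies no certificate of the first kind, again by Lemma 2. Being almost surely infinite, it satisfies one of the second kind for precisely the colour $c$ in (Z2). Apply Lemma 5. ∎

For the negative results, we need a light r.e. set whose samples an effective test cannot separate from samples of denser sets at lower rates.

Fix a rational $\lambda\in(0,1)$. Recursively identify the nonzero zones with the pairs $(j,v)$, where $j\in N$ and $v$ is a rational rate. Enumerate a set $G$ as follows.

- In zone 0, enumerate the least element of every block $B_k$ with $\lambda k^3\ge1$.
- In zone $(j,v)$, search for a finite $\lambda$-light set $E$, contained in the blocks of this zone, such that $P(C_j,E,v)<1/2$. Enumerate the first such $E$ found, if any.

Then $G$ is r.e. and $\lambda$-light, and it meets infinitely many blocks of every colour. Say that $j$ *tolerates* $v$ if the search in zone $(j,v)$ never ends. This relation is $\Pi^0_1$.

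**Lemma 10** *(a) If $P(C_j,G,q)>0$, then $j$ tolerates all but finitely many rational rates $v\le q$. If, in addition, $q$ is not right-r.e., then $j$ tolerates some $v>q$.*

*(b) Suppose $j$ tolerates $v>q$, and $\mu\in(0,1)$ is a rational with $\mu q<\lambda v$. Let $H$ consist of the first $\lceil\mu k^3\rceil$ elements of each block $B_k$ in zone $(j,v)$. Then $P(C_j,H,q)>0$.*

PROOF. (a) The sets found in the zones $(j,v)$ with $v\le q$ are disjoint subsets $E$ of $G$, each with $P(C_j,E,q)<1/2$. By independence, the existence of $m$ such sets gives $P(C_j,G,q)\le2^{-m}$. So there are only finitely many.

If $j$ tolerates no $v>q$, then the r.e. set of rational rates not tolerated by $j$ is a finite variant of $Q\cap(q,1]$. Hence $q$ is right-r.e.

(b) Let $Y$ be a $(q/v)$-sample of $H$. Since $\mu q/v<\lambda$, Lemma 2 gives an $n$ such that $Y_{\ge n}$ is $\lambda$-light with positive probability. Whenever it is, tolerance and Lemma 4(a,b) give $P(C_j,Y_{\ge n},v)\ge1/2$. A $v$-sample of $Y_{\ge n}$ is a $q$-sample of $H_{\ge n}$, so $P(C_j,H_{\ge n},q)>0$. Since $q<1$, Lemma 4(e) applies. ∎

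The Recursion Theorem turns these sets into members of $\mathcal Z_\alpha$. First, there is a recursive function $e(r)$ with $W_{e(r)}=[e(r),r]G$. Denote this language by $G_r$. If $\lambda\le\alpha r$, then $G_r\in\mathcal Z_\alpha$ by (Z1).

Second, for $H$ as in Lemma 10(b), let $H^c$ be its part in blocks of colour $c$. For each $r$, each finite $F$ and each $m$, there are infinitely many $c$ with

$$W_c=[e(r),r](F\cup H^c_{\ge m}).\tag{1}$$

If $\mu>\alpha r$, these languages belong to $\mathcal Z_\alpha$ by (Z2). No two of them are finite variants.

For a machine $\mathbf M$, let $j(r,\sigma)$ be an effectively obtained index of the test $\{Y\mid[e(r),r]Y\in\mathrm{Stab}(\sigma)\}$.

**Lemma 11** *Suppose the machine $\mathbf M$ learns $\mathcal Z_\alpha$ at rate $q$, and $\mathrm{content}(\sigma)\subseteq[e(r),r]N$. If $j(r,\sigma)$ tolerates $v>q$, then $\alpha r\ge\min(1,\lambda v/q)$.*

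PROOF. Otherwise, choose a rational $\mu$ with $\alpha r<\mu<\min(1,\lambda v/q)$, and take $H$ from Lemma 10(b). Write $\mathrm{content}(\sigma)=[e(r),r]F$. Then $\sigma$ is $q$-stable for all the languages (1) with $m=0$. This contradicts Lemma 7(b). ∎

**Theorem 12** *The class $\mathcal Z_1$ has the following properties.*

*(a) $\mathcal Z_1\in\mathbf{RandSubEx}_p$ for every right-r.e. rate $p$.*

*(b) No machine learns $\mathcal Z_1$ at two different rates.*

*(c) Suppose $q$ is not right-r.e. and $1/2<\delta\le1$. For every machine there is a language in $\mathcal Z_1$ on whose $q$-sample the machine succeeds with probability less than $\delta$.*

PROOF. Part (a) follows from Lemma 9. For the rest, take $\lambda=r=1/2$ and $L=G_r\in\mathcal Z_1$.

(b) Suppose $\mathbf M$ works at the rates $q<q'$. Choose a $q'$-stable $\sigma$ for $L$. By Lemma 10(a), $j(r,\sigma)$ tolerates some $v\in(q,q')$. Lemma 11 gives $1/2\ge\min(1,v/(2q))$, which is false.

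(c) Note that $q<1$. Suppose $\mathbf M$ succeeds with probability at least $\delta$ for every member of $\mathcal Z_1$. Let $\Sigma$ be the set of $q$-stable sequences $\sigma$ for $L$ such that $L\subseteq^*W_{\mathbf M(\sigma)}$.

Almost every $q$-sample $S$ of $L$ lies in no $\mathrm{Stab}(\sigma)$ of probability 0, and is included in no $W_i$ with $L-W_i$ infinite. If $\mathbf M$ succeeds on such an $S$, then the sequence from Lemma 1 belongs to $\Sigma$, as do all its extensions with content in $S$. Hence $S_{<n}$ is the content of a member of $\Sigma$ for all large $n$. We can therefore fix an $n$ for which this holds with probability greater than $1/2$.

For each subset of $L_{<n}$ that is the content of a member of $\Sigma$, choose one such member. Let $C_j$ be the intersection of the finitely many tests $C_{j(r,\sigma)}$ for the chosen $\sigma$. By Lemma 4(d,e), $P(C_j,G,q)>0$. By Lemma 10(a), $j$ tolerates some $v>q$.

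Choose a rational $\mu\in(1/2,1)$ with $\mu q<v/2$, and take $H$ from Lemma 10(b). By Lemma 4(d), there is an $m$ such that

$$P(C_j,H_{\ge m},q)>2(1-\delta)$$

and all elements of $[e(r),r]H_{\ge m}$ are at least $n$. By (1), for some $c$ the language

$$L'=L_{<n}\cup[e(r),r]H^c_{\ge m}$$

belongs to $\mathcal Z_1$.

Let $S'$ be a $q$-sample of $L'$. Its parts below and from $n$ on are independent. So, with probability greater than $1-\delta$, there is a chosen $\sigma$ with $\mathrm{content}(\sigma)=S'_{<n}$ and $S'\in\mathrm{Stab}(\sigma)$. Then $\mathbf M$ converges to $\mathbf M(\sigma)$ on a text for $S'$. But $L\subseteq^*W_{\mathbf M(\sigma)}$, and $L-L'$ is infinite because of zone 0. Thus $W_{\mathbf M(\sigma)}\not\subseteq L'$, and $\mathbf M$ fails with probability greater than $1-\delta$, a contradiction. ∎

## 4 Some Characterizations

We now determine what information a sample must contain. The condition modifies Angluin's tell-tales [Ang80] to allow for the fact that samples cannot reliably distinguish finite variants.

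**Definition 13** A finite set $D\subseteq L$ is a *sample tell-tale* for $L$ in $\mathcal L$, with *bound* $n$, if every $L'\in\mathcal L$ with $D\subseteq L'\subseteq^*L$ includes $L_{\ge n}$.

**Theorem 14** *Let $0<p<1$.*

*(a) Some learner, not necessarily recursive, learns $\mathcal L$ at rate $p$ iff, for each $L\in\mathcal L$, almost every $p$-sample of $L$ includes a sample tell-tale for $L$.*

*(b) Suppose $p$ is recursive and $\mathcal L=(L_k)_{k\in N}$ is an indexed family. Then $\mathcal L\in\mathbf{RandSubEx}_p$ iff there is a $\Sigma^0_2$ set $R$ of triples such that:*

- *if $(k,D,n)\in R$, then $D$ is a sample tell-tale for $L_k$ with bound $n$;*
- *for each $k$, almost every $p$-sample of $L_k$ includes some $D$ with $(k,D,n)\in R$ for some $n$.*

*When these conditions hold, a single learner in (a), and a single machine in (b), learns $\mathcal L$ at all rates $q\ge p$.*

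PROOF. ($\Longrightarrow$) Let $\mathbf M$ learn $\mathcal L$ at rate $p$, and fix a rational $a\in(1-p,1)$. For $L\in\mathcal L$, consider the pairs $(\sigma,n)$ with

$$\mathrm{content}(\sigma)\subseteq L\quad\text{and}\quad P(\mathrm{Stab}(\sigma),L_{\ge n},p)\ge a.\tag{2}$$

By Lemmas 7(a) and 4(d), almost every $p$-sample of $L$ includes $\mathrm{content}(\sigma)$ for such a pair.

Fix such a pair. For $x\in L_{\ge n}$, the event in Lemma 7(c) has probability at least $p+a-1>0$. Hence $L_{\ge n}\subseteq W_{\mathbf M(\sigma)}$. If $L'\in\mathcal L$ and $\mathrm{content}(\sigma)\subseteq L'\subseteq^*L$, then $\sigma$ is $p$-stable for $L'$ by Lemma 4(e), so $W_{\mathbf M(\sigma)}\subseteq L'$. Thus $\mathrm{content}(\sigma)$ is a sample tell-tale with bound $n$.

In (b), condition (2) for $L=L_k$ is $\Pi^0_1$ by Lemma 4(b). The resulting set of triples is therefore $\Sigma^0_2$.

($\Longleftarrow$) Take all sample tell-tales in (a), and those listed by $R$ in (b). For each such tell-tale $D$ for $L$ with bound $n$, and each finite $D'$ with $D\subseteq D'\subseteq L$, use the certificate

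$$\text{if }D'\subseteq S\subseteq D'\cup L_{\ge n},\text{ conjecture }D'\cup L_{\ge n}.$$

Let $q\ge p$, and let $S$ be a $q$-sample of some $L'\in\mathcal L$. Since $S$ includes a $p$-sample, it almost surely satisfies a certificate with $L=L'$ and $D'=D\cup S_{<n}$.

Almost surely, every language $L\supseteq S$ satisfies $L'\subseteq^*L$. For any certificate satisfied by $S$, we then have $D\subseteq L'\subseteq^*L$, and hence $S\subseteq D'\cup L_{\ge n}\subseteq L'$. Apply Lemma 5. ∎

The learner constructed in (a) does not depend on $p$. Thus one nonrecursive learner handles $\mathcal Z_1$ at all rates, in contrast with Theorem 12(b).

Our next example has a critical rate given by percolation on the binary tree. For a binary word $w$, let $L_w$ consist of the binary words that are not prefixes of $w000\cdots$. Let $\mathcal T$ be the indexed family consisting of $\{0,1\}^*$ and all the $L_w$. These languages are regular.

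**Theorem 15** *One machine learns $\mathcal T$ at every rate $p\ge1/2$. No learner learns $\mathcal T$ at any rate $p<1/2$.*

PROOF. The only $L'\in\mathcal T$ with $L'\subseteq^*L_w$ is $L_w$ itself. So $\emptyset$ is a sample tell-tale for $L_w$, with bound 0.

A finite set $D$ is a sample tell-tale for $\{0,1\}^*$ iff it is included in no $L_w$, and the bound can then be 0. Equivalently, $D$ meets every infinite branch of the binary tree. This condition is decidable.

By König's lemma, a sample includes such a $D$ iff no infinite branch consists entirely of omitted words. Given that the empty word is omitted, the words all of whose prefixes are omitted form a Galton–Watson tree. Its offspring distribution is binomial with parameters 2 and $1-p$. By the extinction criterion [Har63], this tree is almost surely finite iff $2(1-p)\le1$. Now apply Theorem 14(b) at rate $1/2$, and Theorem 14(a) at the lower rates. ∎

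## 5 Monotonicity in the Rate

In this section we determine all inclusions between our criteria. A learner will be able to check upper bounds on the rate of its sample. The following notion describes what can be deduced from such checks.

**Definition 16** Let $q$ be a rate. A set $X$ is *$q$-verifiable* if there is a recursive $h$ such that

$$x\in X\iff(\exists k)[\,q\le\theta_{h(x,k)}\,].$$

For example, $\{r\in Q\mid r>q\}$ is $q$-verifiable, since $r>q$ iff $q\le v$ for some rational rate $v<r$. The notion can be restated in familiar terms.

**Proposition 17** *(a) Suppose $q$ is right-r.e. Every set r.e. in $q$ has the form $\{x\mid\theta_{h(x)}<q\}$ with $h$ recursive. The $q$-verifiable sets are exactly the sets that are $\Sigma^0_2$ in $q$.*

*(b) Suppose $q$ is not right-r.e. Then $X$ is $q$-verifiable iff there is a $\Sigma^0_2$ relation $R$ such that $x\in X\iff(\exists v\in Q\cap(q,1])\,R(x,v)$.*

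PROOF. (a) Let $Y$ be r.e. in $q$. If $q$ is rational, let $\theta_{h(x)}$ be 0 for $x\in Y$, and 1 otherwise.

If $q$ is irrational, there is an r.e. set $V$ of triples $(x,a,b)$, with rational $0\le a<b\le1$, such that $x\in Y$ iff $a<q<b$ for some $(x,a,b)\in V$. Let $\theta_{h(x)}$ be the infimum of 1 and of all $a$ such that $(x,a,b)\in V$ for some $b>q$. These $a$ can be enumerated, and $\theta_{h(x)}<q$ iff $x\in Y$.

The second assertion follows, since the relation $\theta_i<q$ is itself r.e. in $q$.

(b) As $q\ne\theta_i$, we have $q\le\theta_i$ iff $v\le\theta_i$ for some rational $v\in(q,1]$. This gives the forward direction.

Conversely, write $R(x,v)$ as $(\exists y)(\forall z)R'(x,v,y,z)$ with $R'$ recursive. For a rational rate $v$, let $\theta_{h(x,\langle v,y\rangle)}$ be $v$ if $(\forall z)R'(x,v,y,z)$, and 0 otherwise. Since $q$ is irrational, $h$ is as required. ∎

**Theorem 18** *Let $p$ and $q$ be rates. Then $\mathbf{RandSubEx}_p\subseteq\mathbf{RandSubEx}_q$ iff $p\le q$ and one of the following holds:*

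*(i) $p$ and $q$ are both right-r.e., and $p\le_Tq$;*

*(ii) $p$ is not right-r.e., and $\{t\in Q\mid t>p/q\}$ is $q$-verifiable.*

Both directions use the fact that a sample of an infinite r.e. set reveals its rate from below, even when the set is unknown. Let $V_{i,k}$ consist of the first $k^3$ elements enumerated into $W_i$, and be undefined if there are fewer. Put

$$d_m(S)=\sup\left(\{0\}\cup\left\{\frac{|S\cap V_{i,k}|-k^2}{k^3}\;\middle|\;k>m,\ i\le k,\ V_{i,k}\text{ defined}\right\}\right).$$

For rational $v$, we have $v<d_m(S)$ iff $v<d_m(E)$ for some finite $E\subseteq S$, and the latter relation is r.e.

**Lemma 19** *For almost every $u$-sample $S$ of a language $L$, we have $d_m(S)\le u$ for some $m$. If $L$ is infinite, then almost surely $d_m(S)\ge u$ for all $m$.*

PROOF. Apply Lemma 2 to the sets $V_{i,k}$ with $i\le k$. The first assertion follows from $|L\cap V_{i,k}|\le k^3$. For the second, take $i$ with $W_i=L$. Then $|S\cap V_{i,k}|/k^3$ tends to $u$. ∎

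PROOF OF THEOREM 18. ($\Longleftarrow$) We may assume $p<q$. Let $\rho=p/q$, and let the machine $\mathbf M$ learn $\mathcal L$ at rate $p$. Fix rationals $t_0\in(0,\rho)$ and $a\in(1-t_0,1)$.

The new machine will look for a sequence on which $\mathbf M$ is very likely to remain stable when the input is thinned by the factor $\rho$. It uses estimates $g_l(S)\in[t_0,1]$ of this factor, which we define first.

In case (i), the set $\{t\in Q\mid t<\rho\}$ is r.e. in $q$. By Proposition 17(a), it equals $\{t\mid\theta_{h(t)}<q\}$ for a recursive $h$. Put

$$g_m(S)=\sup\bigl(\{t_0\}\cup\{t\in Q\cap[0,1]\mid\theta_{h(t)}<d_m(S)\}\bigr).$$

In case (ii), let $h$ witness the $q$-verifiability of $\{t\in Q\mid t>\rho\}$. For $l=\langle t,k,m\rangle$ with rational $t\in[t_0,1]$, put

$$g_l(S)=\begin{cases}t,&\text{if }d_m(S)\le\theta_{h(t,k)};\\1,&\text{otherwise.}\end{cases}$$

In both cases, a rational $v$ satisfies $v<g_l(S)$ iff $v<g_l(E)$ for some finite $E\subseteq S$, and the latter relation is r.e. By Lemma 19, almost every $q$-sample $S$ of a language $L$ has the following properties.

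(G1) If $L$ is infinite, then $g_l(S)\ge\rho$ for all $l$.

(G2) In case (i), $g_l(S)\le\rho$ for some $l$. In case (ii), for each rational $t\in(\rho,1]$ there is an $l$ with $g_l(S)\le t$.

For all $\sigma,n,l,D$ with $\mathbf M(\sigma)\in N$ and $\mathrm{content}(\sigma)\subseteq D\subseteq N_{<n}$, use the certificate

$$\text{if }S_{<n}=D\text{ and }P(\mathrm{Stab}(\sigma),S_{\ge n},g_l(S))\ge a,\text{ conjecture }W_{\mathbf M(\sigma)}\cup D.\tag{3}$$

Apart from $D\subseteq S$, the conditions form an effective test. Indeed, by Lemma 4(b), the inequality fails iff there are finite sets $E\subseteq S_{\ge n}$ and $E'\subseteq S$ and a rational rate $v<g_l(E')$ with $P(\mathrm{Stab}(\sigma),E,v)<a$.

Let $S$ be a $q$-sample of $L\in\mathcal L$. For every test $C$ and rate $t$,

$$\mathbb E\,[P(C,S_{\ge n},t)]=P(C,L_{\ge n},tq).\tag{4}$$

By Lemma 5, it suffices to prove the next two claims.

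*Claim 1. Almost surely, $S$ satisfies some certificate (3).*

Since $S$ includes a $p$-sample of $L$, it almost surely includes the content of a $p$-stable sequence for $L$. To each such sequence $\sigma$ we assign a rate $t$, independent of $S$, with $P(\mathrm{Stab}(\sigma),L,tq)>0$.

In case (i), take $t=\rho$. In case (ii), choose a rational $\varepsilon$ with $0<\varepsilon\le P(\mathrm{Stab}(\sigma),L,p)$. By Lemma 4(c), the rates $u$ with $P(\mathrm{Stab}(\sigma),L,u)\ge\varepsilon$ form an interval $(0,\theta_i]$. Since $p$ is not right-r.e., $p<\theta_i$. Take a rational $t\in(\rho,1]$ with $tq\le\theta_i$.

The sequence $P(\mathrm{Stab}(\sigma),S_{\ge n},t)$ is nondecreasing in $n$. Its expectation tends to 1, by (4) and Lemma 4(d). So it tends to 1 almost surely, simultaneously for all these $\sigma$. By (G2), $g_l(S)\le t$ for some $l$. The claim follows by taking $n$ large and $D=S_{<n}$.

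*Claim 2. Almost surely, every certificate (3) satisfied by $S$ has $S_{\ge n}\subseteq W_{\mathbf M(\sigma)}\subseteq L$.*

First let $L$ be finite. As $p<1$, the machine $\mathbf M$ succeeds on every subset of $L$. The certificate gives $P(\mathrm{Stab}(\sigma),S_{\ge n},t_0)\ge a>1-t_0$. Hence $\emptyset\in\mathrm{Stab}(\sigma)$, and $\{x\}\in\mathrm{Stab}(\sigma)$ for each $x\in S_{\ge n}$. Success on $\mathrm{content}(\sigma)$ and on the sets $\mathrm{content}(\sigma)\cup\{x\}$ gives the two inclusions.

Now let $L$ be infinite. Consider the countably many events, concerning a set $S'$, of the forms

$$S'_{\ge n}\in\mathrm{Stab}(\sigma)\qquad\text{and}\qquad x\in S'\ \wedge\ S'_{\ge n}\in\mathrm{Stab}(\sigma).$$

By Fubini's theorem, almost every $S$ has the following property: each of these events that is null for a $p$-sample of $L$ is also null for a $\rho$-sample of $S$. Fix such an $S$ satisfying (G1).

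A satisfied certificate gives $P(\mathrm{Stab}(\sigma),S_{\ge n},\rho)\ge a$. Hence $P(\mathrm{Stab}(\sigma),L_{\ge n},p)>0$, and Lemmas 4(e) and 7(b) yield $W_{\mathbf M(\sigma)}\subseteq L$. For $x\in S_{\ge n}$, the second event has probability at least $\rho+a-1>0$ for a $\rho$-sample of $S$. It therefore has positive probability for a $p$-sample of $L$, and Lemma 7(c) yields $x\in W_{\mathbf M(\sigma)}$. This proves Claim 2.

($\Longrightarrow$) Assume the inclusion. Theorem 8 gives $p\le q$. We derive two further consequences.

*Claim 3. Every $p$-verifiable set is $q$-verifiable.*

Let $h$ witness that $X$ is $p$-verifiable. Put $U_x=\{\langle x,i,y\rangle\mid i,y\in N\}$ and $U_{x,k}=\{\langle x,i,y\rangle\mid i\le k,\ y\in N\}$, and let

$$\mathcal L=\{U_x\mid x\in X\}\cup\{U_{x,k}\mid x\notin X,\ k\in N\}.$$

Use all certificates of the following two kinds.

- If $\langle x,i,y\rangle\in S$ and $d_m(S)\le\theta_{h(x,l)}$, conjecture $U_x$.
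- If $\langle x,k,y\rangle\in S$ and $S\subseteq U_{x,k}$, conjecture $U_{x,k}$.

By Lemma 19, a $p$-sample of a member of $\mathcal L$ almost surely satisfies a certificate of the first kind exactly when $x\in X$. It almost surely satisfies one of the second kind, with parameter $k$, exactly when the target is $U_{x,k}$. Hence $\mathcal L\in\mathbf{RandSubEx}_p$.

Let the machine $\mathbf M$ learn $\mathcal L$ at rate $q$. If $x\in X$, some $\sigma$ is $q$-stable for $U_x$. If $x\notin X$, there is no such $\sigma$, since it would be $q$-stable for both $U_{x,k}$ and $U_{x,k+1}$ when $k$ is large. Thus $x\in X$ iff $P(\mathrm{Stab}(\sigma),U_x,q)\ge\varepsilon$ for some rational $\varepsilon>0$ and some $\sigma$ with content in $U_x$. The claim follows from Lemma 4(c).

*Claim 4. If $p$ is right-r.e., then $p\le_Tq$.*

We may assume that $p$ is irrational. Let $A=Q\cap(p,1]$ and $L=A\times N$. For rational $r\in[0,1]$, let $L_r=(A\cup\{r\})\times N$. Thus $L_r=L$ when $r>p$. Use the following certificates.

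- If $S$ contains no $\langle r,y\rangle$ with $r<d_m(S)$, conjecture $L$.
- For each $r<p$: if $\langle r,y\rangle\in S$, conjecture $L_r$.

The tests are effective, and the side condition $r<p$ is $\Pi^0_1$. By Lemma 19, a $p$-sample of $L$ almost surely satisfies a certificate of the first kind and none of the second. For $r<p$, a $p$-sample of $L_r$ almost surely satisfies none of the first kind, and satisfies one of the second kind for this $r$ only. So the class of all $L_r$ is in $\mathbf{RandSubEx}_p$.

Let the machine $\mathbf M$ learn this class at rate $q$. Fix a $q$-stable $\sigma$ for $L$ and a rational $\varepsilon$ with $0<\varepsilon\le P(\mathrm{Stab}(\sigma),L,q)$. By Lemma 7(b), $\sigma$ is not $q$-stable for $L_r$ when $r<p$. Therefore

$$r<p\iff P(\mathrm{Stab}(\sigma),L_r,q)<\varepsilon.$$

The right side is r.e. in $q$ by Lemma 4(b). Since $r>p$ is r.e., the claim follows.

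We finish by distinguishing two cases.

*Case 1: $q$ is right-r.e.* If $p$ is right-r.e., Claim 4 gives (i). Otherwise, Claim 3 and Proposition 17(a) show that $\{r\in Q\mid r>p\}$ is $\Sigma^0_2$ in $q$. Now $t>p/q$ iff there are rationals $r>p$ and $v\in(0,q)$ with $r<tv$. This is again $\Sigma^0_2$ in $q$, so (ii) holds.

*Case 2: $q$ is not right-r.e.* By Theorem 12(a,c), $p$ is not right-r.e. either. Put $\alpha=1/p$. By Lemma 9, $\mathcal Z_\alpha\in\mathbf{RandSubEx}_p$, so some machine $\mathbf M$ learns $\mathcal Z_\alpha$ at rate $q$. Carry out the construction of $G$ with a rational $\lambda\in(0,q)$.

Let $R(t,v)$ say that there are a rational $r>0$ and a sequence $\sigma$ such that

$$\mathrm{content}(\sigma)\subseteq[e(r),r]N,\qquad j(r,\sigma)\text{ tolerates }v,\qquad r<t\lambda v.$$

This relation is $\Sigma^0_2$. By Proposition 17(b), it suffices to show that, for rational $t$,

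$$t>p/q\iff(\exists v\in Q\cap(q,1])\,R(t,v).$$

Suppose $t>p/q$. Choose a rational $r$ with $\lambda p\le r<t\lambda q$. Then $G_r\in\mathcal Z_\alpha$, so it has a $q$-stable sequence $\sigma$. By Lemma 10(a), $j(r,\sigma)$ tolerates some $v>q$. Hence $R(t,v)$ holds.

Conversely, suppose $r$ and $\sigma$ witness $R(t,v)$ for some $v\in(q,1]$. Since $\lambda v/q<1$, Lemma 11 gives $r/p\ge\lambda v/q$. Together with $r<t\lambda v$, this gives $t>p/q$. Thus (ii) holds. ∎

**Corollary 20** *(a) For recursive rates $p<q$, $\mathbf{RandSubEx}_p\subsetneq\mathbf{RandSubEx}_q$.*

*(b) $\mathbf{RandSubEx}_{1/2}\subseteq\mathbf{RandSubEx}_q$ iff $q\ge1/2$ and $q$ is right-r.e.*

*(c) $\mathbf{RandSubEx}_p\subseteq\mathbf{TxtEx}$ iff $\{r\in Q\mid r>p\}$ is either recursive, or $\Sigma^0_2$ but not r.e.*

*(d) For every rate $q$, both $\mathbf{RandSubEx}_{q/2}$ and $\mathbf{RandSubEx}_{q^2}$ are included in $\mathbf{RandSubEx}_q$.*

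*(e) Each $\mathbf{RandSubEx}_p$ is comparable with $\mathbf{RandSubEx}_q$ for only countably many $q$.*

PROOF. Parts (a) to (c) are instances of Theorem 18. For (d), each of $q/2$ and $q^2$ is recursive in $q$, and is right-r.e. iff $q$ is. The ratios in (ii) are $1/2$ and $q$, and the set of rationals above either ratio is $q$-verifiable.

For (e), only countably many pairs satisfy (i). For (ii), fix a recursive $h$. Given $q$, the set defined by $h$ determines at most one $p$. Given $p$, this set can only shrink as $q$ increases, whereas $\{t\in Q\mid t>p/q\}$ strictly grows. So $h$ works for at most one $q$. There are only countably many $h$. ∎

## 6 Conclusion

We asked whether a larger random part of a language is always at least as useful as a smaller one. It is for unrestricted learners, and for indexed families when the smaller rate is recursive. For machines in general, Theorem 18 identifies the pairs of rates for which it is. Even among rational rates, a class may require a different machine for each rate.

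We considered only syntactic convergence, with the final conjecture contained in the target. The corresponding classifications remain open for behaviourally correct learning, for the weaker extension requirements of [JK08], and for a fixed positive probability of error.
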